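# Abstract Convexity Away from the Origin: The Number and Size of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nedić, Ozdaglar, and Rubinov showed that a nonincreasing lower semicontinuous function, finite at 0 and satisfying a recession condition, is abstract convex at 0 with respect to the functions $c-r\sigma(x)$ or $c-\sigma(rx)/r$, for suitable augmenting functions $\sigma$. We determine how far this conclusion extends to other points of $\mathbb R^n$, $n\ge2$, when a multiplier from a $k$-dimensional subspace $L$ is allowed. For real-valued $\sigma$, the first family serves all such functions only on a nowhere dense set unless $k=n$, and the second family without multipliers serves them at most at the origin. In contrast, for every $k\ge1$ we construct a convex $\sigma$ for which the second family serves them at every point outside $L^\perp$.

For the second family and $k\geq 1$, we then ask how accurately multipliers of norm at most $M$ can determine a nonincreasing 1-Lipschitz function on a compact set that has interior points and avoids $L^\perp$. The best order over all $\sigma$ is $M^{-1/\alpha}$, with an explicit exponent $\alpha$ that changes form at $k=(2n+1)/3$. Our upper and lower bounds agree up to constants, except for a logarithmic factor when $3k=2n+1$ and $n\ge7$.

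**Key words:** Abstract convexity, augmenting functions, recession directions, perturbation function, multipliers, lower bounds.

## 1 Introduction

An augmented dual problem bounds the perturbation function of a constrained problem from below by nonlinear elementary functions. A zero duality gap means that these bounds are tight at the origin. The same elementary functions also give bounds at every other point, that is, for every other right-hand side of the constraints. The quality of those bounds decides how much of the perturbation function can be read from the dual function.

Nedić, Ozdaglar, and Rubinov [11] studied the elementary functions $c-r\sigma(x)$ and $c-\sigma(rx)/r$, where the augmenting function $\sigma$ may be nonconvex. They proved abstract convexity at the origin with recession conditions in place of boundedness from below. The later zero duality gap theorems of Burachik, Iusem, and Melo [5], Wang, Yang, and Yang [15], and Dolgopolik [7] cover more general Lagrangians, but they too concern the value at the origin.

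The results known to us that hold at every point use a movable center or a full multiplier vector (see Balder [1], Dolecki and Kurcyusz [6], Rubinov [13], Bednarczuk and Syga [2]). The standard example is the family $c+\mu'x-r\|x\|^2$ of Rockafellar [12], which has $n+2$ parameters. By the work of Kutateladze and Rubinov [10], no convex cone with fewer continuous generators can replace it on an $n$-dimensional cube. The functions $\sigma(rx)/r$ do not depend linearly on $r$, so that restriction does not apply to them.

In this paper, we allow a multiplier from a subspace $L$ of dimension $k$ and obtain three kinds of results.

First, we show that the restriction to the origin in [11] cannot be removed. For real-valued $\sigma$, the functions $c-\sigma(rx)/r$ serve the whole recession class at no other point. This is a cost of dropping boundedness: for functions bounded from below, a single nonconvex $\sigma$ serves the entire nonnegative orthant. With the scaling $r\sigma(x)$ and real-valued $\sigma$, even $n-1$ multipliers serve only a nowhere dense set.

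Second, with the scaling $\sigma(rx)/r$, one multiplier suffices in every dimension. We construct a convex $\sigma$ that satisfies all three sets of assumptions on augmenting functions in [11] and serves exactly the origin and the complement of $L^\perp$. A dual function of two real variables then determines the whole perturbation function.

Third, we find the price of using few multipliers. For $1\le k\le n$, put

$$\alpha=\begin{cases}\dfrac{2n-k-1}{k+1}&\text{if } 1\le k\le (2n+1)/3,\\[2mm] \dfrac{2(n-k)}{n-k+1}&\text{if } (2n+1)/3\le k\le n-1,\\[2mm] \dfrac{n-1}{n}&\text{if } k=n.\end{cases}\tag{1}$$

Consider nonincreasing 1-Lipschitz functions, and a compact set that has interior points and avoids $L^\perp$. No augmenting function lets multipliers of norm at most $M$ determine all these functions on this set to better than order $M^{-1/\alpha}$, even if $r$ is unrestricted. One convex $\sigma$ attains this order for all large $M$, with a logarithmic loss when $3k=2n+1$ and $n\ge7$. If $k\le n-2$, attaining this order requires penalty parameters whose ratio is exponential in a power of $M$.

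The proofs adapt several known ideas. Testing abstract convexity with peaked functions goes back to [1], [6] (see also Rubinov, Huang, and Yang [14]). Assigning different tasks to widely separated scales is the usual way of building universal functions (see Grosse-Erdmann [9], and Bolte and Pauwels [3] for convex constructions in this spirit). The lower bound pushes points outward along normals, as in Dudley [8] and Bronshtein and Ivanov [4]. The matching construction uses a digit map of the kind used by Whitney [16].

Section 2 fixes the terminology. Section 3 contains the obstructions, the constructions, and the two bounds. Section 4 interprets them for augmented dual problems, and Section 5 concludes.

## 2 Notation, Terminology, and Basics

Throughout, $n\ge2$. We write $x'y$ for the inner product, $\|\cdot\|$ for the Euclidean norm, $x^+$ for the componentwise positive part, and $\mathbf 1$ for the vector of ones. Note that $\|x^+\|+\|(-x)^+\|\ge\|x\|$.

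We fix a subspace $L$ of dimension $k$, denote the orthogonal projection onto it by $P$, and set $d=n-k$. For $k\ge1$ and a positive integer $\kappa$, let

$$\Omega_\kappa=\{e+v\mid e\in L,\ \|e\|=1,\ v\in L^\perp,\ \|v\|\le\kappa\},\qquad Q_\kappa=\{t\omega\mid 1/\kappa\le t\le\kappa,\ \omega\in\Omega_\kappa\}.$$

Every compact set disjoint from $L^\perp$ lies in some $Q_\kappa$.

As in [11], an *augmenting function* is a function $\sigma:\mathbb R^n\to(-\infty,\infty]$ with $\sigma(0)=0$ and $\sigma\not\equiv0$. Our sets of elementary functions are

$$H_{\sigma,L}=\{x\mapsto c+\mu'x-r\sigma(x)\mid r\ge0,\ \mu\in L,\ c\in\mathbb R\},$$

$$\bar H_{\sigma,L}=\{x\mapsto c+\mu'x-\sigma(rx)/r\mid r>0,\ \mu\in L,\ c\in\mathbb R\}.$$

The cases $k=0$ and $k=n$ are those of Sections 3 and 4 of [11], respectively. We write $\bar H_\sigma$ for $\bar H_{\sigma,\{0\}}$, and $\bar H_{\sigma,L}(M)$ for the part of $\bar H_{\sigma,L}$ with $\|\mu\|\le M$.

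The *support set* of $f$ is $\operatorname{supp}(f,H)=\{h\in H\mid h\le f\}$. The function $f$ is *abstract convex with respect to $H$ at $x$* if $f(x)$ is the supremum of $h(x)$ over this set.

We consider the functions of [11, Assumption 1], with lower semicontinuity now required at every point.

**Assumption 1** The function $f:\mathbb R^n\to(-\infty,\infty]$ is nonincreasing and lower semicontinuous, $f(0)$ is finite, and $(0,-1)$ is not a recession direction of its epigraph.

The last condition means that $(0,-1)$ is not a limit of vectors $\lambda_iw_i$ with $w_i\in\operatorname{epi}(f)$, $\lambda_i\geq0$, and $\lambda_i\to0$. It is equivalent to a bound

$$f(x)\ge-C(1+\|x\|)\qquad\text{for all }x.\tag{2}$$

Indeed, (2) excludes such a limit. Conversely, if $f(x_i)<-i(1+\|x_i\|)$, then $(x_i,f(x_i))/|f(x_i)|\to(0,-1)$.

The augmenting functions that we construct satisfy the following assumption.

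**Assumption 2** The function $\sigma$ is real-valued, continuous, and nonnegative. It is bounded away from zero on $\{x\mid\|x^+\|\ge\delta\}$ for each $\delta>0$, and $\sigma(x)/\|x^+\|\to\infty$ as $\|x^+\|\to\infty$.

Under this assumption, $\sigma(\lambda_ix_i)/\lambda_i\to\infty$ whenever $\lambda_i\to\infty$ and $\inf_i\|x_i^+\|>0$. Hence Assumptions 2, 3, and 4 of [11] all hold.

**Definition 1** For a set $H$ of elementary functions, $E(H)$ is the set of points at which every function satisfying Assumption 1 is abstract convex with respect to $H$.

**Definition 2** (*Resolution*) The resolution $\Delta(H,Q)$ of $H$ on a set $Q$ is the supremum of $|f(x)-g(x)|$ over all $x\in Q$ and all nonincreasing 1-Lipschitz functions $f,g:\mathbb R^n\to\mathbb R$ with $\operatorname{supp}(f,H)=\operatorname{supp}(g,H)$.

Equal support sets correspond to equal dual functions (see Section 4). A lower bound on $\Delta$ therefore applies to every method of recovering a perturbation function from a dual function.

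We say that $h$ has a *$(K,\epsilon)$-peak at $u$* if $h(u)$ is finite and

$$h(y)\le h(u)-K\|(y-u)^+\|+\epsilon\qquad\text{for all }y.$$

For $h\in\bar H_{\sigma,L}$ with parameters $(r,\mu)$, and $z=ru$, this inequality reads

$$\sigma(w)\ge\sigma(z)+\mu'(w-z)+K\|(w-z)^+\|-\epsilon r\qquad\text{for all }w.\tag{3}$$

**Lemma 1**

(a) If $x\in E(H)$, then for all $K,\epsilon>0$ some $h\in H$ has a $(K,\epsilon)$-peak at $x$.

(b) If $\Delta(H,Q)<\epsilon$, then every $x\in Q$ is within distance $\epsilon$ of a point at which some $h\in H$ has a $(1,\epsilon)$-peak.

(c) Suppose that members of $\bar H_{\sigma,L}$ with parameters $(r,\mu)$ and $(\tilde r,\tilde\mu)$ have $(1,\epsilon)$-peaks at $u$ and $\tilde u$. Then $z=ru$ and $\tilde z=\tilde r\tilde u$ satisfy

$$(\mu-\tilde\mu)'(z-\tilde z)\ge\|z-\tilde z\|-\epsilon(r+\tilde r).\tag{4}$$

**Proof.** (a) Apply abstract convexity at $x$ to the function $y\mapsto-K\|(y-x)^+\|$.

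(b) Let $f(y)=-\|(y-x)^+\|$ and $g(y)=\min\{f(y),\ \|(x-y)^+\|-\epsilon\}$. Both functions are nonincreasing and 1-Lipschitz, and $f(x)-g(x)=\epsilon$. Their support sets must therefore differ. Since $g\le f$, there are $h\in\operatorname{supp}(f,H)$ and $u$ with

$$-\|(u-x)^+\|\ge h(u)>\|(x-u)^+\|-\epsilon.$$

This gives $\|u-x\|<\epsilon$. Moreover, for every $y$,

$$h(y)\le-\|(y-x)^+\|\le-\|(y-u)^+\|+\|(x-u)^+\|\le h(u)-\|(y-u)^+\|+\epsilon.$$

(c) Use (3) for the first function with $w=\tilde z$, use it for the second with $w=z$, and add. **Q.E.D.**

## 3 Main Results

### 3.1 Obstructions Away from the Origin

We begin with the directions on which the multiplier has no effect.

**Proposition 1**

(a) If $\sigma$ is real-valued, then $E(\bar H_{\sigma,L})\cap L^\perp\subset\{0\}$. In particular, $E(\bar H_\sigma)\subset\{0\}$.

(b) If $Q$ has nonempty interior, there is $c>0$ such that $\Delta(\bar H_\sigma,Q)\ge c$ for every augmenting function $\sigma$.

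**Proof.** (a) Suppose that $x\ne0$ lies in the intersection, and set $\epsilon=\|x\|/2$. For each positive integer $i$, choose parameters $(r_i,\mu_i)$ that give an $(i,\epsilon)$-peak at $x$. The points $z_i=r_ix$ lie in $L^\perp$, so (4) gives $|r_i-r_1|\le(r_i+r_1)/2$. Thus $r_1/3\le r_i\le3r_1$. By (3), we also have $\sigma(z_i)\ge\sigma(z_1)-\epsilon r_1$.

Take $w=4r_1x$ if $x^+\ne0$, and $w=0$ otherwise. Then $\|(w-z_i)^+\|$ is bounded away from zero, and (3) yields

$$\sigma(w)\ge\sigma(z_1)-4\epsilon r_1+i\|(w-z_i)^+\|\to\infty.$$

This contradicts the finiteness of $\sigma(w)$.

(b) Choose linearly independent $x,\tilde x\in Q$, and $c>0$ with $\|rx-\tilde r\tilde x\|\ge3c(r+\tilde r)$ for all $r,\tilde r>0$. If $\Delta(\bar H_\sigma,Q)<c$, Lemma 1(b) gives two $(1,c)$-peaks with $\|z-\tilde z\|\ge2c(r+\tilde r)$. This contradicts (4), whose left side is zero. **Q.E.D.**

For the scaling $r\sigma(x)$, no multiplier can be spared.

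**Proposition 2** Let $\sigma$ be real-valued and $k<n$. Then $\Delta(H_{\sigma,L},U)>0$ for every nonempty open set $U$, and $E(H_{\sigma,L})$ is nowhere dense.

**Proof.** Suppose that $\Delta(H_{\sigma,L},U)=0$, and fix $x\in U$. By Lemma 1(b), for each $\epsilon>0$ there are $u_\epsilon,r_\epsilon,\mu_\epsilon$ with $\|u_\epsilon-x\|\le\epsilon$ and

$$r_\epsilon\sigma(y)\ge r_\epsilon\sigma(u_\epsilon)+\mu_\epsilon'(y-u_\epsilon)+\|(y-u_\epsilon)^+\|-\epsilon\qquad\text{for all }y.\tag{5}$$

Adding these inequalities at $y=u_\epsilon\pm t\mathbf 1$ for large $t$ shows that $r_\epsilon>0$. The right side of (5) is convex in $y$. Hence the largest convex minorant $\hat\sigma$ of $\sigma$ is real-valued, therefore continuous, and (5) holds with $\hat\sigma$ in place of $\sigma$ on both sides. Adding these new inequalities at $y=u_\epsilon\pm\mathbf 1$ shows that $r_\epsilon$ stays bounded away from zero as $\epsilon\to0$.

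For $v\in L^\perp$, we obtain

$$\hat\sigma(u_\epsilon+v)-\hat\sigma(u_\epsilon)\ge(\|v^+\|-\epsilon)/r_\epsilon.\tag{6}$$

Letting $\epsilon\to0$, we see that $x$ minimizes $\hat\sigma$ on $x+L^\perp$. As $x\in U$ was arbitrary, $\hat\sigma$ takes equal values at any two points of $U$ whose difference lies in $L^\perp$. Now choose $v\in L^\perp$ with $v^+\ne0$ and $x+v\in U$. For small $\epsilon$, the left side of (6) is zero and the right side is positive, a contradiction.

Finally, two nonincreasing 1-Lipschitz functions with the same support set agree on $E(H_{\sigma,L})$, and hence on its closure. That closure therefore contains no nonempty open set. **Q.E.D.**

The next result shows that Proposition 1(a) depends on admitting functions that are unbounded from below. It also separates convex from nonconvex augmenting functions.

**Proposition 3** There is an augmenting function $\sigma$ satisfying Assumption 2 with the following property: every function that satisfies Assumption 1 and is bounded from below is abstract convex with respect to $\bar H_\sigma$ at every $x\ge0$. No real-valued convex $\sigma$ has this property at any point $x\ne0$.

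**Proof.** Let $\{x_i\}$ be dense in the open positive orthant. Starting from $r_0=1$, choose $r_i>0$ so small that

$$ir_i\le2^{-i}r_{i-1},\qquad r_i\|x_i\|^2\le1/i,\qquad r_ix_i\le r_lx_l\quad(1\le l<i).$$

Define

$$\sigma(w)=\|w^+\|^2+\sum_{l\ge1}lr_l\min\{1,\ l\|(w/r_l-x_l)^+\|\}.$$

The series converges uniformly, and $\sigma$ is an augmenting function satisfying Assumption 2. If $y\le x_i$, the terms with $l\le i$ vanish at $w=r_iy$, and the others sum to at most $2^{-i}r_i$. Hence $\sigma(r_iy)/r_i\le2/i$ for $y\le x_i$.

Let $f$ be as stated, $x\ge0$, and $\gamma<f(x)$. Choose $\delta>0$ with $f(x+2\delta\mathbf 1)>\gamma$. There are arbitrarily large $i$ with $x\le x_i\le x+\delta\mathbf 1$. For such $i$, let $h(y)=\gamma-\sigma(r_iy)/r_i$.

If $y\le x+2\delta\mathbf 1$, then $h(y)\le\gamma<f(y)$. Otherwise $\|(y-x_i)^+\|\ge\delta$, so $h(y)\le\gamma-i\le\inf f$ once $i$ is large. Thus $h\le f$ and $h(x)\ge\gamma-2/i$, which proves the first claim.

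Now suppose that a real-valued convex $\sigma$ has the property at $x\ne0$. Given $K>0$ and $0<\epsilon\le1$, there is a concave $h\in\bar H_\sigma$ with $h(x)\ge-\epsilon$ and

$$h(y)\le-(K+1)\min\{1,\|(y-x)^+\|\}\qquad\text{for all }y.$$

Put $t=\|(y-x)^+\|$. If $t\le1$, then $h(y)\le h(x)-Kt+\epsilon$. If $t>1$, then $h(x+(y-x)/t)\le h(x)-K$, and concavity gives $h(y)\le h(x)-Kt$. So there are $(K,\epsilon)$-peaks at $x$ for all $K$ and $\epsilon$, which the proof of Proposition 1(a) rules out. **Q.E.D.**

### 3.2 Augmenting Functions That Need Only One Multiplier

From now on, $k\ge1$. Both of our remaining constructions use the following lemma, which places a prescribed finite set of directions at each of a sequence of scales.

**Lemma 2** Let $\{\kappa_i\}_{i\ge1}$ be an unbounded sequence of positive integers, let $m_i$ be scalars, and let $\Gamma_i\subset\Omega_{\kappa_i}$ be nonempty finite sets. Put $b_1=0$ and $b_{i+1}=m_i+\kappa_i^2$. Assume that, for every $i$,

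$$m_i\ge b_i+5\kappa_i^2,\qquad 2\kappa_i\|\omega-\tilde\omega\|\le m_i\|P\omega-P\tilde\omega\|^2\quad\text{for all }\omega,\tilde\omega\in\Gamma_i.\tag{7}$$

Then there are scalars $\eta_i>0$ and a convex augmenting function $\sigma$ satisfying Assumption 2 that majorizes all the functions

$$g_{i,\omega}(w)=m_i(P\omega)'w-3\kappa_i^2\eta_i+\kappa_i\|w-\eta_i\omega\|,\qquad\omega\in\Gamma_i,$$

and has the following properties:

(a) $\sigma(w)/\|w\|\to\infty$ as $\|w\|\to\infty$.

(b) $\sigma(\eta_i\omega)=g_{i,\omega}(\eta_i\omega)$ for all $\omega\in\Gamma_i$.

(c) If $\Gamma_i=\{\omega\}$ and $m_i\ge2(b_i+5\kappa_i^2)$, then $\sigma(\eta_i\tilde\omega)=g_{i,\omega}(\eta_i\tilde\omega)$ for all $\tilde\omega\in\Omega_{\kappa_i}$ with $\|\tilde\omega-\omega\|\le1$.

**Proof.** Set $\eta_1=1$ and $\eta_i=2(m_i+\kappa_i)\max_{l<i}\kappa_l\eta_l$ for $i\ge2$. Define

$$G_i(w)=\max\Big\{\kappa_i\|w\|-\eta_i,\ \max_{\omega\in\Gamma_i}g_{i,\omega}(w)\Big\},\qquad\sigma(w)=\max\Big\{\|w\|,\ \sup_iG_i(w)\Big\}.$$

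Since $\|\omega\|\le2\kappa_i$ on $\Omega_{\kappa_i}$, we have

$$G_i(w)\le m_i\|Pw\|+\kappa_i\|w\|-\eta_i.\tag{8}$$

In particular, $G_i(w)\le0$ when $\|w\|\le2\max_{l<i}\kappa_l\eta_l$. These radii tend to infinity, so $\sigma$ is locally a maximum of finitely many real-valued convex functions. Also $\sigma(0)=0$. Property (a) holds because $\{\kappa_i\}$ is unbounded. Together with $\sigma\ge\|\cdot\|$, it gives Assumption 2.

Let $w=\eta_i\tilde\omega$ with $\tilde\omega\in\Omega_{\kappa_i}$. For $l>i$, we have $G_l(w)\le0$. For $l<i$, relation (8) gives

$$G_l(w)\le(m_l+2\kappa_l\kappa_i)\eta_i\le(b_i+\kappa_i^2)\eta_i.$$

The terms $\|w\|$ and $\kappa_i\|w\|-\eta_i$ are at most $2\kappa_i^2\eta_i$. Consequently,

$$\sigma(w)=\max_{\omega\in\Gamma_i}g_{i,\omega}(w)\quad\text{whenever this maximum is at least }(b_i+2\kappa_i^2)\eta_i.\tag{9}$$

Furthermore,

$$g_{i,\omega}(\eta_i\tilde\omega)/\eta_i=m_i-3\kappa_i^2-\tfrac12m_i\|P\omega-P\tilde\omega\|^2+\kappa_i\|\omega-\tilde\omega\|.$$

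If $\tilde\omega\in\Gamma_i$, then by (7) this expression is largest at $\omega=\tilde\omega$, where it is at least $b_i+2\kappa_i^2$. In the situation of (c), it is at least $m_i/2-3\kappa_i^2\ge b_i+2\kappa_i^2$. Thus (b) and (c) follow from (9). **Q.E.D.**

We can now show that Proposition 1(a) is the only restriction on $E(\bar H_{\sigma,L})$ that is common to all real-valued $\sigma$.

**Proposition 4** For every subspace $L\ne\{0\}$, there is a convex augmenting function $\sigma$ satisfying Assumption 2 such that

$$E(\bar H_{\sigma,L})=\{0\}\cup(\mathbb R^n\setminus L^\perp).$$

**Proof.** Choose pairs $(\kappa_i,\omega_i)$ so that, for every $\kappa$, the points $\omega_i$ with $\kappa_i=\kappa$ form a dense subset of $\Omega_\kappa$. Apply Lemma 2 with $\Gamma_i=\{\omega_i\}$ and $m_i=2(b_i+5\kappa_i^2)$.

Let $f$ satisfy Assumption 1, and let $\gamma<f(x)$ be a real number. By lower semicontinuity and (2), there is $K>0$ with $f(y)\ge\gamma-K\|y-x\|$ for all $y$.

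Suppose first that $x=0$. By Lemma 2(a), $\sigma\ge K\|\cdot\|-C$ for some $C$. The function $\gamma-C/r-\sigma(ry)/r$ is then a minorant of $f$, and its value at 0 tends to $\gamma$ as $r\to\infty$.

Suppose next that $x\notin L^\perp$. Write $x=t\omega$ with $t=\|Px\|$, and choose $\kappa\ge K$ with $\omega\in\Omega_\kappa$. Given $0<\delta\le1$, take $i$ with $\kappa_i=\kappa$ and $\|\omega_i-\omega\|\le\delta$. Set $r=\eta_i/t$ and $\mu=m_iP\omega_i$. Lemma 2(c) and the triangle inequality give

$$\frac{\sigma(ry)-\sigma(rx)}{r}\ge\frac{g_{i,\omega_i}(ry)-g_{i,\omega_i}(rx)}{r}\ge\mu'(y-x)+\kappa\|y-x\|-2\kappa t\delta.$$

Hence the elementary function with parameters $(r,\mu)$ and value $\gamma-2\kappa t\delta$ at $x$ is a minorant of $f$. Let $\delta\to0$ and then $\gamma\uparrow f(x)$.

The reverse inclusion is Proposition 1(a). **Q.E.D.**

### 3.3 A Lower Bound on the Size of Multipliers

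In this subsection, $Q$ is a compact set with nonempty interior that is disjoint from $L^\perp$, and $\sigma$ is an arbitrary augmenting function. The lower bound comes from a packing inequality. Its free parameter $\delta$ is the spacing of the test points in the directions that carry no multiplier.

**Lemma 3** There are constants $C\ge1$ and $\epsilon_0\in(0,1/16]$, depending only on $Q$ and $L$, with the following property. Let $M\ge1$, $H\subset\bar H_{\sigma,L}(M)$, and $\Delta(H,Q)<\epsilon\le\epsilon_0$. If

$$\epsilon\le\delta\le\max\{\epsilon,M\epsilon^2\}\qquad\text{and}\qquad\delta\le1/16,$$

then

$$\epsilon^{1-k}\,\delta^{-d}\,\big(1+\sqrt{T\delta}\big)\big(1+\sqrt{M\delta}\big)^{k-1}\le CM^k\tag{10}$$

holds with $T=0$. If the parameters $r$ used in $H$ lie in an interval $[r_0,Rr_0]$, it also holds with $T=M/(C+\log R)$.

**Proof.** Choose $\epsilon_0$ and $\kappa$ so that the $\epsilon_0$-neighborhood of $Q$ lies in $Q_\kappa$. On $Q_\kappa$, the coordinates $e\in L$ and $v\in L^\perp$ defined by $x=\|Px\|(e+v)$ are Lipschitz functions of $x$. The pairs $(e,v)$ arising from $Q$ include the product of a nonempty relatively open subset of the unit sphere of $L$ with a ball of $L^\perp$.

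Take a product of separated sets in these two factors, with spacings that are sufficiently large constant multiples of $\epsilon$ and $\delta$. Apply Lemma 1(b) at corresponding points of $Q$. Since this moves each point by at most $\epsilon\le\delta$, we obtain $N\ge c\,\epsilon^{1-k}\delta^{-d}$ points $u_a\in Q_\kappa$, each carrying a $(1,\epsilon)$-peak, whose coordinates satisfy

$$\|e_a-e_b\|\ge16\kappa^2\epsilon\qquad\text{or}\qquad\|v_a-v_b\|\ge16\kappa^2\delta\qquad(a\ne b).\tag{11}$$

Let $(r_a,\mu_a)$ be the parameters of these peaks, and write

$$\eta_a=r_a\|Pu_a\|,\qquad z_a=r_au_a=\eta_a(e_a+v_a),\qquad y_a=\eta_ae_a.$$

*Step 1: Separation of the multipliers.* Fix $a\ne b$ and put

$$S=\eta_a+\eta_b,\qquad D=|\eta_a-\eta_b|,\qquad\theta=\|e_a-e_b\|.$$

We have the identities

$$(y_a-y_b)'(e_a-e_b)=\tfrac12S\theta^2,\qquad\tfrac12S(v_a-v_b)=\eta_av_a-\eta_bv_b-\tfrac12(\eta_a-\eta_b)(v_a+v_b).$$

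Each of $\|y_a-y_b\|$, $\|\eta_av_a-\eta_bv_b\|$, and $D$ is at most $\|z_a-z_b\|$. Using (11), we conclude that

$$\|z_a-z_b\|\ge\frac{S}{4\kappa}\max\{\theta,\|v_a-v_b\|\}\ge4\kappa\epsilon S.\tag{12}$$

Since $r_a+r_b\le\kappa S$, relation (4) gives

$$(\mu_a-\mu_b)'(y_a-y_b)\ge\tfrac34\|z_a-z_b\|.\tag{13}$$

In particular, $y_a\ne y_b$. We also have

$$\tfrac12\|z_a-z_b\|+\tfrac18M\theta^2S\ge2\delta S.\tag{14}$$

Under the second alternative in (11), this follows from (12). Under the first, the left side is at least $(2\epsilon+32M\epsilon^2)S$.

*Step 2: Pushing the multipliers outward.* Define

$$\phi_a=M+T\log(\eta_a/\min_l\eta_l),\qquad\nu_a=\mu_a+\phi_ae_a.$$

If $C\ge1+2\log\kappa$, both choices of $T$ give $T\le M$ and $M\le\phi_a\le2M$. Since $|\log\eta_a-\log\eta_b|\ge D/S$,

$$\begin{aligned}(\phi_ae_a-\phi_be_b)'(y_a-y_b)&=(\phi_a-\phi_b)(\eta_a-\eta_b)+\tfrac12\theta^2(\phi_a\eta_b+\phi_b\eta_a)\\&\ge TD^2/S+\tfrac12M\theta^2S.\end{aligned}$$

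Add (13) and use (14). The arithmetic-geometric mean inequality and the bound $\sqrt{T\delta}\le M/4$ then give

$$\begin{aligned}(\nu_a-\nu_b)'(y_a-y_b)&\ge\tfrac14\|y_a-y_b\|+\big(\delta S+TD^2/S\big)+\big(\delta+\tfrac14M\theta^2\big)S+\tfrac18M\theta^2S\\&\ge\tfrac14\|y_a-y_b\|+\sqrt{T\delta}\,\big(2D+\tfrac12\theta^2S\big)+\sqrt{M\delta}\,\theta S.\end{aligned}\tag{15}$$

*Step 3: Packing.* Let $Z_a\subset L$ consist of the points $\nu_a+\tau e_a+s+w$ with $s,w\in L$ and

$$|\tau|\le\sqrt{T\delta},\qquad s\perp e_a,\quad\|s\|\le\sqrt{M\delta},\qquad\|w\|<1/8.$$

Note that

$$|e_a'(y_a-y_b)|\le D+\tfrac12\eta_b\theta^2,\qquad|s'(y_a-y_b)|\le\|s\|\eta_b\theta\quad\text{for }s\perp e_a.$$

The same bounds hold with $a$ and $b$ exchanged. If $Z_a$ and $Z_b$ had a common point, $(\nu_a-\nu_b)'(y_a-y_b)$ would therefore be strictly smaller than the last line of (15). So the sets $Z_a$ are pairwise disjoint.

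Each $Z_a$ contains a $k$-dimensional cylinder of half-height $\sqrt{T\delta}+1/16$ and radius $\sqrt{M\delta}+1/16$. All of them lie in the ball of radius $4M$ about the origin. Comparing volumes gives (10). **Q.E.D.**

**Proposition 5** Let $\alpha$ be given by (1).

(a) There is $c>0$, depending only on $Q$ and $L$, such that for every augmenting function $\sigma$ and every $M\ge1$,

$$\Delta(\bar H_{\sigma,L}(M),Q)\ge cM^{-1/\alpha}.$$

(b) Let $k\le n-2$, so that $\alpha>1$, and let $B>0$. There are $c',M_0>0$, depending only on $Q$, $L$, and $B$, with the following property. If $M\ge M_0$, and a set $H\subset\bar H_{\sigma,L}(M)$ that uses only $r\in[r_0,Rr_0]$ has $\Delta(H,Q)<BM^{-1/\alpha}$, then

$$R\ge\exp\big(c'M^{1-1/\alpha}\big).$$

**Proof.** (a) It suffices to show that $M\ge c_1\epsilon^{-\alpha}$, for a constant $c_1>0$, whenever the resolution is less than $\epsilon\le\epsilon_0$. We use (10) with $T=0$. The choice $\delta=\epsilon$ gives

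$$\epsilon^{1-n}\le CM^k\qquad\text{and}\qquad\epsilon^{-(2n-k-1)/2}\le CM^{(k+1)/2}.$$

These settle the third and first cases of (1), respectively.

In the second case, $d\ge1$ and $\alpha=2d/(d+1)\le\min\{d,2\}$. There are three possibilities:

- If $M\epsilon<1$, the first inequality above gives $\epsilon^{-d}\le CM$, which is enough.
- If $M\epsilon^2>1/16$, the claim is immediate.
- Otherwise we may take $\delta=M\epsilon^2$, and (10) gives $\epsilon^{-2d}\le CM^{d+1}$.

(b) Put $\epsilon=BM^{-1/\alpha}$. Take $\delta=\epsilon$ in the first case of (1), and $\delta=M\epsilon^2$ in the second, where $1<\alpha<2$. Lemma 3 applies for large $M$. With these choices, $\epsilon^{1-k}\delta^{-d}(M\delta)^{(k-1)/2}$ equals $M^k$ times a positive constant. Thus (10) bounds $T\delta$, and hence $T\epsilon$, by a constant. Since $T=M/(C+\log R)$ and $M\epsilon=BM^{1-1/\alpha}\to\infty$, the claim follows. **Q.E.D.**

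### 3.4 Augmenting Functions That Attain the Lower Bound

To match Proposition 5(a), we must cover $\Omega_\kappa$ finely by few sets that satisfy (7). Call the pair $(n,k)$ *critical* if $3k=2n+1$ and $n\ge7$; equivalently, $k-1=2d$ and $d\ge2$. Put

$$\Lambda(\epsilon)=\begin{cases}\epsilon^{-\alpha}\log_2^2(1/\epsilon)&\text{if }(n,k)\text{ is critical},\\ \epsilon^{-\alpha}&\text{otherwise.}\end{cases}$$

**Lemma 4** For each $\kappa$ there is $C_\kappa\ge1$ with the following property. For every $\epsilon\in\{1/2,1/4,\dots\}$, there is a family of at most $C_\kappa\Lambda(\epsilon)$ nonempty finite subsets of $\Omega_\kappa$ such that:

(a) every point of $\Omega_\kappa$ is within distance $C_\kappa\epsilon$ of their union;

(b) any two points of the same subset satisfy $\|\omega-\tilde\omega\|\le C_\kappa\Lambda(\epsilon)\|P\omega-P\tilde\omega\|^2$.

**Proof.** Let $j=k-1$. The unit sphere of $L$ is covered by $2k$ bi-Lipschitz images of $[0,1]^j$, namely the radial projections of the facets of a cube. The ball of radius $\kappa$ in $L^\perp$ is a Lipschitz image of $[0,1]^d$. It therefore suffices to find $O(\Lambda(\epsilon))$ finite subsets of $[0,1]^j\times[0,1]^d$ whose union is $\epsilon$-dense and in each of which

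$$\|(\xi,\zeta)-(\tilde\xi,\tilde\zeta)\|\le C\Lambda(\epsilon)\|\xi-\tilde\xi\|^2.\tag{16}$$

In the rest of the proof we use the maximum norm, and constants depend only on $n$.

*Case 1: $j=0$.* Here $\alpha=d$. Take the points of the grid of mesh $\epsilon$ as singletons.

*Case 2: $d=0$.* Split the grid of mesh $\epsilon$ according to the residues of its integer coordinates modulo $N=\lceil\epsilon^{-1/n}\rceil$. There are at most $N^{n-1}=O(\epsilon^{-\alpha})$ classes. Distinct points of a class are at least $N\epsilon\ge\epsilon^\alpha$ apart, which gives (16).

*Case 3: $j,d\ge1$.* With $J=\min\{j,2d\}$, formula (1) becomes $\alpha=(2d+J)/(2+J)$. Thus

$$\alpha\le d\qquad\text{and}\qquad1+2(d-\alpha)/J=\alpha.\tag{17}$$

Let $\ell$ be the least positive integer for which $V=2^{j\ell}$ is at least $\epsilon^{\alpha/d-1}$. Then $V\le2^j\epsilon^{\alpha/d-1}$.

Fix a bijection $\beta:\{0,\dots,2^d-1\}^j\to\{0,\dots,2^j-1\}^d$. Define

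$$W_0=0,\qquad\lambda_l=W_l+2^{jl/2},\qquad W_{l+1}=W_l+(2^d-1)\lambda_l,\qquad W=W_\ell.$$

To each string of digits $t_0,\dots,t_{\ell-1}\in\{0,\dots,2^d-1\}^j$, associate the points

$$y=\sum_{l<\ell}\lambda_lt_l\in[0,W]^j,\qquad F(y)=\sum_{l<\ell}2^{jl}\beta(t_l).$$

If $l$ is the highest position at which two strings differ, then

$$\|y-\tilde y\|\ge\lambda_l-W_l=2^{jl/2},\qquad\|F(y)-F(\tilde y)\|<2^{j(l+1)}.$$

Hence the points $y$ form a 1-separated set $Y$, the map $F$ is a bijection of $Y$ onto $\{0,\dots,V-1\}^d$, and

$$\|F(y)-F(\tilde y)\|\le2^j\|y-\tilde y\|^2.\tag{18}$$

Solving the recursion gives $W=(2^d-1)\sum_{l<\ell}2^{d(\ell-1-l)}2^{jl/2}$. So $W\le CV^{d/J}$ if $j\ne2d$, and $W\le C\ell V^{d/J}$ if $j=2d$. We have $\ell=O(\log_2(1/\epsilon))$ in general, and $\ell=1$ when $d=1$. By (17), it follows in all cases that

$$W^2/\epsilon\le C\Lambda(\epsilon).\tag{19}$$

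For each nonnegative integer vector $b\in\mathbb Z^d$, take the set of points

$$(\xi,\zeta)=\Big(\epsilon\Big(a+\frac{y}{2W}\Big),\ \epsilon\big(Vb+F(y)\big)\Big),\qquad a\in\{0,\dots,1/\epsilon-1\}^j,\quad y\in Y,$$

and discard those with $\zeta\notin[0,1]^d$. At most $(1+1/(\epsilon V))^d\le2^d\epsilon^{-\alpha}$ of these sets are nonempty. Their union pairs every $\epsilon$-cell in the variable $\xi$ with every grid point in the variable $\zeta$, so it is $\epsilon$-dense.

Consider two distinct points of one set. If they have the same $a$, then (18) gives

$$\|\zeta-\tilde\zeta\|\le2^{j+2}(W^2/\epsilon)\|\xi-\tilde\xi\|^2.$$

If they have different $a$, the same inequality holds, because $\|\xi-\tilde\xi\|\ge\epsilon/2$ and $\|\zeta-\tilde\zeta\|\le2^j\epsilon W^2$. In both cases $\|\xi-\tilde\xi\|\ge\epsilon/(2W)$, and $W\geq1$. Together with (19), these bounds give (16). **Q.E.D.**

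**Proposition 6** For every subspace $L\ne\{0\}$, there is a convex augmenting function $\sigma$ satisfying Assumption 2 with the following property. For every compact set $Q$ disjoint from $L^\perp$, there is $C$ such that, for all large $M$,

$$\Delta(\bar H_{\sigma,L}(M),Q)\le\begin{cases}C\,(M/\log^2M)^{-1/\alpha}&\text{if }(n,k)\text{ is critical},\\ C\,M^{-1/\alpha}&\text{otherwise.}\end{cases}$$

**Proof.** For positive integers $s$ and $\kappa$, let $\epsilon(s,\kappa)$ be the smallest $\epsilon\in\{1/2,1/4,\dots\}$, if there is one, with

$$6\kappa^2C_\kappa\Lambda(\epsilon)\le2^{s-\kappa}.\tag{20}$$

For each $s$ this number exists for finitely many $\kappa$, and for each $\kappa$ it exists for all large $s$.

Fix $s$. To every set supplied by Lemma 4 for a pair $(\kappa,\epsilon(s,\kappa))$, assign a subinterval of $[2^s,2^{s+1}]$ of length $6\kappa^2$. By (20), the total length required is at most $\sum_{\kappa\geq1}2^{s-\kappa}=2^s$, so the subintervals can be chosen with disjoint interiors.

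Enumerate the sets for all $s$ as $\Gamma_1,\Gamma_2,\dots$ in the order of their intervals. Let $\kappa_i$ be the corresponding integers, and write the $i$th interval as $[m_i-5\kappa_i^2,\ m_i+\kappa_i^2]$. The first condition in (7) holds by construction. The second follows from Lemma 4(b), relation (20), and $m_i\ge2^s$. Let $\sigma$ be given by Lemma 2.

Let $\omega\in\Gamma_i$, $t>0$, and $u=t\omega$. By Lemma 2(b), an elementary function $h$ with parameters $r=\eta_i/t$ and $\mu=m_iP\omega$ satisfies

$$h(y)\le h(u)-\|y-u\|\qquad\text{for all }y.$$

If $f$ is 1-Lipschitz and the additive constant is chosen so that $h(u)=f(u)$, then $h\le f$. Therefore, when $m_i\le M$, two 1-Lipschitz functions with the same support set in $\bar H_{\sigma,L}(M)$ agree on the whole ray through $\omega$.

Now choose $\kappa$ with $Q\subset Q_\kappa$. For large $M$, choose $s$ with $2^{s+1}\le M<2^{s+2}$, and put $\epsilon=\epsilon(s,\kappa)$. By Lemma 4(a), each point of $Q$ is within $\kappa C_\kappa\epsilon$ of such a ray. Hence the resolution is at most $2\kappa C_\kappa\epsilon$.

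By the minimality of $\epsilon$, the number $\Lambda(\epsilon/2)$ is at least a positive constant times $M$. By (20), $\log(1/\epsilon)=O(\log M)$. These two facts give the stated bound. **Q.E.D.**

## 4 Application to Constrained Optimization Duality

Consider a family of problems with $n$ constraints,

$$\min\ f_0(x)\qquad\text{s.t.}\quad x\in X,\quad g(x)\le b,$$

and let $p(b)$ be the optimal value. The function $p$ is the perturbation function of the problem with $b=0$. Up to the sign convention for $\mu$, the rescaled augmented dual function of that problem in [11] is

$$q(r,\mu)=\inf_u\Big\{p(u)+\frac1r\sigma(ru)-\mu'u\Big\}.$$

The elementary function with parameters $(r,\mu,c)$ minorizes $p$ exactly when $c\le q(r,\mu)$. So the dual function and the support set of $p$ carry the same information.

**Proposition 7**

(a) There is a convex augmenting function $\sigma$, satisfying Assumption 2 and depending only on $n$, such that whenever $p$ satisfies Assumption 1,

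$$p(b)=\sup_{r>0,\ t\in\mathbb R}\Big\{q(r,t\mathbf 1)+t\mathbf 1'b-\frac1r\sigma(rb)\Big\}\qquad\text{if }b=0\text{ or }\mathbf 1'b\ne0.$$

The function $(r,t)\mapsto q(r,t\mathbf 1)$ determines $p$ on all of $\mathbb R^n$.

(b) Let $k\ge1$, and let $Q$ be compact, with nonempty interior, and disjoint from $L^\perp$. There is $c>0$ such that, for every $\sigma$ and every $M\ge1$, there are two problems with linear constraints and 1-Lipschitz objectives having the following properties. Their dual functions agree for all $r>0$ and all $\mu\in L$ with $\|\mu\|\le M$. Their optimal values differ by at least $cM^{-1/\alpha}$ at some $b\in Q$.

**Proof.** (a) Apply Proposition 4 with $L$ spanned by $\mathbf 1$. If $\mathbf 1'b=0$, then $p(b)=\lim_{s\downarrow0}p(b+s\mathbf 1)$ by monotonicity and lower semicontinuity.

(b) A nonincreasing function $f$ is the perturbation function of the problem of minimizing $f(x)$ subject to $x\le0$. Apply this to a pair of functions supplied by Proposition 5(a), after halving its constant. **Q.E.D.**

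For comparison, the quadratic augmenting function with $n$ multipliers gives accuracy $O(1/M)$ on compact sets. Indeed, for 1-Lipschitz $p$ it supplies the minorant $u\mapsto p(b)-r\|u-b\|^2-1/(4r)$, whose multiplier is $2rb$. On the sets $Q$ of Proposition 7(b), the optimal orders given by Propositions 5 and 6 include the following.

| Number of multipliers $k$ | Optimal order of the resolution |
|---|---|
| $1$ | $M^{-1/(n-1)}$ |
| $n-1$ | $M^{-1}$ |
| $n$ | $M^{-n/(n-1)}$ |

## 5 Conclusions

For real-valued augmenting functions, the abstract convexity results of [11] for the rescaled family hold at the only point where they can hold for the whole recession class. Adding one multiplier changes this: a suitable convex augmenting function then gives abstract convexity at every point off a hyperplane. The linearly scaled family needs all $n$ multipliers to do so on any open set.

The saving in the number of multipliers is paid for in their size, at the rate given by (1). When at least two multipliers are omitted, the optimal rate also requires an exponential range of penalty parameters. Our constructions thus describe the limits of this duality scheme, and we do not propose them as numerical methods. We have not determined whether a logarithmic factor is necessary in the critical case $3k=2n+1$, $n\ge7$.
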